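# On the Optimality of Quadratic Triggers in Event-Based LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear reset system that governs event-based sampling in linear-quadratic-Gaussian (LQG) control, and ask when its optimal trigger region is given by a quadratic inequality. We give the complete answer for controllable and observable reset systems of any order. The region is quadratic in exactly two cases, a lossless one that contains the integrators and an isotropic one, and the criterion does not depend on the per-sample cost. If the state cost matrix is singular, as it is for plants with fewer inputs than states, the region is not even convex. When the noise intensity is nonsingular, the optimal region is unique up to null sets, so outside the two cases every quadratic trigger is strictly suboptimal. For positive definite cost and noise matrices and a small per-sample cost $\rho$, we find the relative loss of the best centered ellipsoid to first order in $\rho$. In that setting we also construct polynomial triggers of degree at most $2k$ with relative loss $O(\rho^k)$.

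## I. INTRODUCTION

An event-based controller typically transmits when a quadratic form of some error reaches a threshold. For first-order systems this is the level-crossing rule, whose advantage over periodic sampling was quantified in [2]. In higher dimensions the trigger also has a shape, and the shape matters. For integrators of high dimension, replacing a ball by a cube makes event-based sampling worse than periodic sampling [3].

The optimal shape for LQG control was studied by Thelander Andrén, Bernhardsson, Cervin and Soltesz [1]. They combined the controller structure of [4], [5] with the impulse control framework of Henningsson [6], and arrived at a free boundary problem. For integrators its solution is an ellipsoid, whatever the positive definite cost and noise matrices [6, Paper II]. For other dynamics, the computations in [1] gave both nearly elliptic and non-convex bounds. Uniqueness and the existence of closed-form solutions were left open.

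Related work includes improved numerical methods [7], circular triggers for symmetric second-order systems [8], a factor-six approximation in discrete time [9], and polynomial triggers computed by semidefinite programming [10]. Ellipsoids also appear at leading order in portfolio problems with small fixed costs [11]. To our knowledge, the converse of the integrator result has not been considered: *for which systems is the optimal trigger exactly quadratic?*

Our contribution is to answer this question for all controllable and observable reset systems. We also show that a singular state cost rules out convexity. For positive definite cost and noise matrices, we quantify what an ellipsoid loses under fast sampling.

The main proof studies the Laplace transform of the value function in complex directions. Exponential test functions were used in [12] to characterize stopping sets of Brownian motion, and complex asymptotics of such transforms are a classical tool for the Pompeiu problem [13], [14]. In those settings the operator has constant coefficients and its transform is a multiplier. Here it is a transport operator, which we integrate in complex time.

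## II. PROBLEM FORMULATION

### A. The Reset System

With the controller structure used in [1], the LQG cost in excess of the continuous-time optimum is generated by

$$dx_t=Ax_t\,dt+R^{1/2}dw_t,\qquad x_t\in\mathbb R^n, \tag{1}$$

where $w$ is a standard Wiener process and $x$ is reset to zero at each sample. The state cost is $q(x)=x^\intercal Qx$. In the notation of [1], $Q=F^\intercal D_{zu}^\intercal D_{zu}F$ and $R=LD_{yw}D_{yw}^\intercal L^\intercal$, where $F$ and $L$ are the LQG gains. In particular, the rank of $Q$ is at most the number of control inputs.

The objective is to minimize $J_H+\rho f$, where $J_H$ is the long-run average of $\mathbb E\,q(x_t)$ and $f$ is the average sampling rate. The sampling times are stopping times, with no upper bound on the intervals. Throughout, we assume that

$$\rho>0,\qquad Q,R\succeq0,\qquad (A,R)\text{ is controllable},\qquad (Q,A)\text{ is observable}.$$

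From now on, $x_t$ denotes the solution of (1) without resets. Its generator is

$$\mathcal L=\mathcal L_0+(Ax)^\intercal\nabla,\qquad \mathcal L_0=\tfrac12\operatorname{Tr}(R\nabla^2).$$

A *trigger region* is a connected open set $D\ni0$, and a sample is taken at the exit time $\tau_D$. If $\mathbb E_0\tau_D<\infty$, the renewal reward theorem gives the cost

$$\mathcal J(D)=\frac{\rho+\mathbb E_0\int_0^{\tau_D}q(x_t)\,dt}{\mathbb E_0\tau_D}. \tag{2}$$

### B. The Optimal Trigger Region

For $j\ge0$, define

$$u_j(x)=\sup_\tau\ \mathbb E_x\int_0^\tau\big(j-q(x_t)\big)\,dt, \tag{3}$$

where $\tau$ ranges over stopping times with finite mean. The following facts come from standard optimal stopping arguments.

**Theorem 1.** *There is a unique $J>0$ with $u_J(0)=\rho$, and it is the optimal cost. The function $u=u_J$ is bounded, continuous, even and nonnegative. The set $\Omega=\{u>0\}$ is a trigger region containing $\{q<J\}$. Its exit time attains (3) from every initial state, and $\mathcal J(\Omega)=J$. The distribution $\mathcal Lu$ is a locally bounded function, equal to $q-J$ in $\Omega$.*

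*If $R\succ0$, every trigger region with cost $J$ equals $\Omega$ up to a Lebesgue null set.*

*Proof:* See the appendix.

We call $\Omega$ *the optimal trigger region*. The value function in [1] corresponds to $-u$. We say that $\Omega$ is *convex* if it agrees up to a null set with an open convex set. We say that it is *quadratic* if it agrees up to a null set with $\{x^\intercal Mx<1\}$ for a symmetric matrix $M$ of any signature.

**Remark 1.** For $R\succ0$, excluding a shape for $\Omega$ shows that every trigger of that shape is strictly suboptimal. For singular $R$, parts of $\Omega$ may be unreachable from the origin between samples. Our results then describe $\Omega$ itself, and we make no claim of strict suboptimality.

## III. THE SHAPE OF THE OPTIMAL TRIGGER REGION

### A. Loss of Convexity

The numerical findings in [1] suggest that $\Omega$ is convex when the states are weakly coupled. The next result shows that this depends on the state cost.

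**Theorem 2.** *If $Q$ is singular, then $\Omega$ is not convex for any $\rho$. If $A$ is not a multiple of $I$, then for each $R$ with $(A,R)$ controllable there are $Q\succ0$ and $\rho$ for which $\Omega$ is not convex. If $\Omega$ is quadratic, then $Q\succ0$ and $M\succ0$.*

*Proof:* See the appendix.

The reason for the first statement is that a convex region containing $\ker Q$ is a cylinder. Such a trigger cannot tell a rapidly growing error from a rapidly shrinking one, whereas the optimal trigger treats them differently.

### B. The Systems with a Quadratic Trigger

We can now state the main result.

**Theorem 3.** *The optimal trigger region is quadratic if and only if one of the following conditions holds.*

*(L) Lossless case: there is $P\succ0$ such that*

$$PRP+\tfrac12\operatorname{Tr}(RP)P=Q \tag{4}$$

*and $A^\intercal P+PA=0$. Then $\Omega=\{x^\intercal Px<2\sqrt\rho\}$ and $J=\sqrt\rho\operatorname{Tr}(RP)$.*

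*(I) Isotropic case: $RQ=\gamma I$ and $AR+RA^\intercal=2\alpha R$ for some $\gamma>0$ and $\alpha\in\mathbb R$. Then $\Omega$ is a sublevel set of $q$.*

*Proof:* See the appendix.

**Remark 2.** Equation (4) is the Riccati-like equation of [1], [6], and the value function in case (L) is the one found in [6] for $A=0$. Case (I) is a rotationally symmetric problem in suitable coordinates. The substance of the theorem is that there are no other cases. Since neither condition involves $\rho$, a system whose optimal region is quadratic for one per-sample cost has this property for all of them.

### C. The Price of a Quadratic Trigger

Let $Q,R\succ0$. Then (4) has a unique solution $P\succ0$ [1, Thms. 3 and 4], and we choose coordinates in which $P=I$. Starting from $p_0=(1-x^\intercal x)/2$, define constants $J_j$ and even polynomials $p_j$, with $\deg p_j\le2j+2$ and $p_j(0)=0$, by

$$\sum_{i=0}^{j}\mathcal L_0(p_ip_{j-i})+\sum_{i=0}^{j-1}(Ax)^\intercal\nabla(p_ip_{j-1-i})=-J_j,\qquad j\ge1. \tag{5}$$

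Each step is a finite system of linear equations. Let $\mu$ be the exit distribution of $R^{1/2}w$ from the unit ball. Let $d$ be the distance in $L^2(\mu)$ from $p_1$ to the space of quadratic forms.

**Theorem 4.** *Let $Q,R\succ0$. The recursion (5) has a unique solution, and the following hold as $\rho\to0$, with $\varepsilon=2\sqrt\rho$.*

*(i) For fixed $k\geq1$, let $D_k$ be the component of $\{\sum_{j<k}\varepsilon^jp_j(x/\sqrt\varepsilon)>0\}$ containing the origin. Then $\mathcal J(D_k)/J=1+O(\rho^k)$.*

*(ii) The best centered ellipsoid satisfies*

$$\inf_{M\succ0}\mathcal J(\{x^\intercal Mx<1\})\big/J=1+8d^2\rho+o(\rho).$$

*(iii) We have $d=0$ if and only if $RQ$ is a multiple of $I$ or $A^\intercal P+PA$ is a multiple of $Q+PRP$. In that case the ratio in (ii) is $1+O(\rho^2)$.*

*Proof:* See the appendix.

## IV. EXAMPLES

### A. Oscillator Example

Consider an undamped oscillator driven by a random force,

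$$A=\begin{bmatrix}0&\omega_0\\-\omega_0&0\end{bmatrix},\qquad R=\operatorname{diag}(0,1),\qquad\omega_0\ne0.$$

Case (I) is impossible, and $A^\intercal P+PA=0$ forces $P$ to be a multiple of $I$. By (4), the optimal region is quadratic exactly when $Q$ is proportional to $\operatorname{diag}(1,3)$. For $Q=\frac12\operatorname{diag}(1,3)$, it is the disc $x^\intercal x<2\sqrt\rho$, and $J=\sqrt\rho$ at every frequency.

### B. Examples with Identity Weights

For $Q=R=I$, Theorem 3 says that $\Omega$ is quadratic exactly when $A+A^\intercal$ is a multiple of $I$. The double integrator and the unstable example in [1] both fail this test. Their optimal bounds are therefore not ellipses for any $\rho$.

They do, however, belong to the exceptional class in Theorem 4(iii). For $n=2$ and $\operatorname{Tr}A=0$ we have $P=I/\sqrt2$, and in the normalized coordinates (5) gives $p_1=-\frac{\sqrt2}{24}(1+3p_0)\,x^\intercal Ax$. The ellipse constructed in the proof of Theorem 4 is, in the original coordinates,

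$$x^\intercal x+\tfrac16\sqrt{2\rho}\;x^\intercal Ax<2\sqrt{2\rho}.$$

Its relative loss is $O(\rho^2)$, whereas outside the exceptional class the best ellipse has a loss of order $\rho$. Identity weights are thus unusually favorable to quadratic triggers.

## V. CONCLUSION AND FUTURE WORK

Among controllable and observable reset systems, the optimal trigger region is quadratic only in the lossless and isotropic cases. A singular state cost excludes convexity as well. For positive definite $Q$ and $R$, polynomial triggers obtained by linear algebra approach the optimal cost to any prescribed order as $\rho\to0$.

It remains to determine whether an optimal bound can be algebraic of degree above two. We have also not settled whether $\Omega$ is always convex when $A$ is a multiple of $I$, or the question of star-shapedness raised in [1].

## APPENDIX

We write $B$ for the open unit ball, and

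$$\sigma=x^\intercal x,\quad r=x^\intercal Rx,\quad a=x^\intercal Ax,\quad s=\tfrac12(1-\sigma),\quad m=\tfrac12\operatorname{Tr}R.$$

Quadratic forms are extended to $\mathbb C^n$ without conjugation. For $n\ge2$, *a real quadratic form that is not a multiple of $\sigma$ is coprime to $\sigma$*. Indeed, $\sigma$ is irreducible for $n\ge3$, and for $n=2$ its two factors are complex conjugates.

### Proof of Theorem 1

*The stopping problem.* Let $J_\infty=\lim_{t\to\infty}\mathbb E_0q(x_t)$. By controllability and observability, it is finite exactly when $A$ is Hurwitz. For $j<J_\infty$, choose $h,K>0$ with $\mathbb E_0\min(K,\int_0^hq\,dt)\ge jh$.

Anderson's inequality [16] states that a centered Gaussian measure gives a symmetric convex set at least as much mass as any of its translates. The same bound therefore holds from every initial state. Sum it over the blocks $[ih,(i+1)h]$ with $ih<\tau$. Only the last block can be incomplete, so

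$$\mathbb E_x\int_0^\tau q\,dt\ge j\,\mathbb E_x\tau-K. \tag{6}$$

Hence $0\le u_j\le K$. Using (6) with a slightly larger $j$ shows that stopping times with nonnegative payoff have means bounded uniformly in $x$. Truncating such a time at $T$ loses at most $K\,\mathbb P(\tau>T)=O(1/T)$. The finite-horizon values, which are continuous, thus converge uniformly to $u_j$.

On a finite horizon, the value plus the accumulated payoff is a supermartingale, and a martingale until the value first vanishes [17, Thm. 2.2]. By uniform convergence, these vanishing times increase to the exit time from $\{u_j>0\}$. That exit time therefore has finite mean and attains (3). Moreover,

$$Z_t=u_j(x_t)+\int_0^t(j-q)\,dt' \tag{7}$$

is a supermartingale, and a martingale up to the exit time.

*The optimal cost.* On $[0,J_\infty)$, the function $j\mapsto u_j(0)$ is convex and continuous, and vanishes at zero. It is also unbounded. If $J_\infty=\infty$, take $\tau=1$. Otherwise, let $X\succ0$ solve $A^\intercal X+XA=-Q$, so that $\mathcal L(x^\intercal Xx)=J_\infty-q$. The payoff of the exit time from $\{x^\intercal Xx<c\}$ then tends to $c$ as $j\to J_\infty$, and $c$ is arbitrary. This gives a unique $J\in(0,J_\infty)$.

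For any scheme with $N_T$ samples up to time $T$, applying (3) to each sampling interval gives

$$\mathbb E\int_0^Tq\,dt\ge jT-u_j(0)(1+\mathbb EN_T)$$

along the reset process. With $j=J$, the cost is at least $J$, and (2) shows that $\Omega$ attains it. With $j\in(J,J_\infty)$, we see that schemes with zero sampling rate are not optimal.

Evenness of $u$ follows by symmetry, and short stopping times show that $\{q<J\}\subset\Omega$. Every component of $\Omega$ meets this convex set, since $\tau_\Omega$ has positive payoff. Thus $\Omega$ is connected.

*The equation.* From (7), $u\ge0$ and $u(x_{\tau_\Omega})=0$, we obtain

$$-Jt\le\mathbb E_xu(x_t)-u(x)\le\mathbb E_x\int_0^t(q-J)\,dt'.$$

Dividing by $t$ and letting $t\to0$ gives $-J\le\mathcal Lu\le q-J$ in distributions. On compact subsets of $\Omega$ we have $\mathbb P_x(\tau_\Omega<t)=O(e^{-c/t})$. There the upper bound is an equality up to $o(t)$, so $\mathcal Lu=q-J$.

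*Uniqueness.* If $R\succ0$, elliptic regularity gives $u\in W^{2,p}_{\rm loc}$ for all $p<\infty$. Hence $\mathcal Lu=0$ almost everywhere on $\{u=0\}$. An optimal $D$ has $\mathbb E_0\tau_D<\infty$, and the Itô–Krylov formula [18] gives

$$0=(\mathcal J(D)-J)\,\mathbb E_0\tau_D=\mathbb E_0\Big[u(x_{\tau_D})+\int_0^{\tau_D}(q-J)1_{\Omega^c}\,dt\Big].$$

Both terms are nonnegative, and $q>J$ almost everywhere outside $\Omega$. The process therefore spends no time in $D\setminus\Omega$ before $\tau_D$. Also $\tau_\Omega\le\tau_D$, so it spends no time in $\Omega\setminus D$ before $\tau_\Omega$. Green functions of connected open sets are positive, so both sets are null. ∎

### Proof of Theorem 2

Suppose that $\Omega$ agrees up to a null set with an open set $D$ that is convex or of the form $\{x^\intercal Mx<1\}$. Then $\Omega\subset\operatorname{int}\bar D=D$ and $\partial D$ is null, so Theorem 1 gives

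$$\mathcal Lu=(q-J)1_D\quad\text{in }\mathbb R^n. \tag{8}$$

Write $Q=C^\intercal C$.

**Lemma 1.** *Suppose that either (a) $C\ell\ne0$ and $U=\mathbb R^n$, or (b) $C\ell=0$, $\eta=CA\ell$ is a unit vector, and $U=\{\eta^\intercal Cx>\sqrt J\}$. Then $(\mathcal Lu)(\cdot+\lambda\ell)\to0$ in distributions on $U$ as $\lambda\to\infty$.*

*Proof:* Let $x$ range over a compact subset of $U$, and put $t_\lambda=\lambda^{-1/2}$. The process started at $x+\lambda\ell$ is $e^{At}(x+\lambda\ell)+z_t$, where $z$ solves (1) from zero. For fixed small $\delta$, the event $\sup_{t\le t_\lambda}|z_t|\le\delta$ has probability $1-O(e^{-c\sqrt\lambda})$.

On this event and for large $\lambda$, we have $|Cx_t|\ge\sqrt J+\lambda t/2$ on $[0,t_\lambda]$. Hence $q\geq J$ there, and

$$\int_0^{t_\lambda}(q-J)\,dt\ge\sqrt\lambda/12>\sup u.$$

It follows that $Z_{t_\lambda\wedge\tau_\Omega}\le0$ on the event. This variable is always at most $\sup u+J$, so $u^\lambda(x):=u(x+\lambda\ell)=O(e^{-c\sqrt\lambda})$. The claim follows from $(\mathcal Lu)(\cdot+\lambda\ell)=\mathcal Lu^\lambda+\lambda(A\ell)^\intercal\nabla u^\lambda$. ∎

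*Singular $Q$.* Suppose that $D$ is convex. It contains $\ker C$, so it is invariant under translation by $\ker C$. By observability, $\ker C$ is not $A$-invariant, and we can choose $\ell$ as in (b).

The right side of (8) is invariant under translation by $\lambda\ell$, so it vanishes on $U$ by Lemma 1. Since $q>J$ on $U$, the region $\Omega$ does not meet $U$. By evenness, it does not meet $-U$ either.

Now take $\sqrt J<\beta<2\sqrt J$ and start at $\lambda\ell-\beta A\ell\in-U$. For the deterministic time $\tau=3\beta/(2\lambda)$,

$$\lambda\,\mathbb E\int_0^\tau(J-q)\,dt\ \to\ \int_0^{3\beta/2}\big(J-(\theta-\beta)^2\big)d\theta=\tfrac32\beta\big(J-\tfrac14\beta^2\big)>0.$$

The starting point thus lies in $\Omega$ for large $\lambda$, a contradiction.

*Positive definite $Q$.* If $A$ is not a multiple of $I$, choose $Q_0\succeq0$ whose kernel is spanned by a vector that is not an eigenvector of $A$. Then $(Q_0,A)$ is observable. Let $J,u,\Omega$ correspond to $Q_0$ and $\rho=1$.

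Keep $J$ fixed and replace $Q_0$ by $Q_0+\delta I$ in (3). The resulting function solves the sampling problem whose per-sample cost is its value at zero. As $\delta\downarrow0$, these functions increase to $u$, because bounded stopping times suffice in (3). Their trigger regions therefore increase to the non-convex set $\Omega$, and cannot all be convex.

*Quadratic regions.* If $M$ has a negative eigenvalue, choose $\ell$ with $\ell^\intercal M\ell<0$ and $C\ell\ne0$. The right side of (8), translated by $\lambda\ell$, tends to $+\infty$ locally uniformly. This contradicts Lemma 1(a). Hence $M\succeq0$, so $D$ is convex and $Q\succ0$. A nonzero $\ell\in\ker M$ now gives the same contradiction on $D$. ∎

### Proof of Theorem 3

*Sufficiency.* In case (L), put $\tilde u=\frac14(2\sqrt\rho-x^\intercal Px)_+^2$ and $\tilde J=\sqrt\rho\operatorname{Tr}(RP)$. The drift term annihilates $\tilde u$, and (4) gives $\mathcal L\tilde u=(q-\tilde J)1_{\{\tilde u>0\}}$. It also gives $q\ge\tilde J$ where $\tilde u=0$. The Itô–Tanaka formula shows that $\tilde u=u_{\tilde J}$, and $\tilde u(0)=\rho$.

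In case (I), choose coordinates with $R=I$. Then $q=\gamma\sigma$ and $A=\alpha I+S$ with $S$ skew-symmetric. The process $e^{-St}x_t$ has the same norm as $x_t$ and solves (1) with $A=\alpha I$ and another Wiener process. Hence $u$ is radial. Being connected, $\Omega$ is a ball or $\mathbb R^n$, and Theorem 2 excludes the latter.

*Necessity.* Condition (I) always holds for $n=1$, so let $n\ge2$. Both conditions are invariant under changes of coordinates, and by Theorem 2 we may take $M=I$. Then $u$ is supported in $\bar B$, and

$$\mathcal Lu=(q-J)1_B. \tag{9}$$

**Step 1: Transform formulas.** Let $v$ be bounded and supported in $\bar B$. Its transform $\hat v(\xi)=\int v(x)e^{\xi^\intercal x}dx$ is entire and $O(e^{|\xi|})$. If $\mathcal Lv=g$, then

$$\big(\tfrac12r(\xi)-\operatorname{Tr}A\big)\hat v-(A^\intercal\xi)^\intercal\nabla\hat v=\hat g. \tag{10}$$

For $\zeta\in\mathbb C^n$, $\lambda>0$ and complex $t$, set

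$$\zeta_t=e^{tA^\intercal}\zeta,\qquad E_t=\exp\Big(t\operatorname{Tr}A-\frac{\lambda^2}2\int_0^tr(\zeta_{t'})\,dt'\Big).$$

Equation (10) becomes

$$\frac{d}{dt}\big[E_t\,\hat v(\lambda\zeta_t)\big]=-E_t\,\hat g(\lambda\zeta_t). \tag{11}$$

Let $\Gamma=\{\zeta:\sigma(\zeta)\notin(-\infty,0]\}$, and let $\langle\zeta\rangle$ be the principal square root of $\sigma(\zeta)$. Consider $g=p(x)s^k\varphi(s)1_B$, with $p$ a polynomial, $k\ge0$ an integer and $\varphi$ smooth. With $\nu=k+(n+1)/2$, we claim that

$$\lambda^\nu e^{-\lambda\langle\zeta\rangle}\hat g(\lambda\zeta)\to c_k\,\varphi(0)\langle\zeta\rangle^{-\nu}p\big(\zeta/\langle\zeta\rangle\big) \tag{12}$$

locally uniformly on $\Gamma$ as $\lambda\to\infty$, where $c_k>0$.

For $p=1$, slicing the ball perpendicularly to a real $\xi$ and continuing analytically gives

$$\hat g(\xi)=\int_{-1}^1e^{y\sqrt{\sigma(\xi)}}(1-y^2)^{\nu-1}\tilde\varphi(y)\,dy. \tag{13}$$

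Here $\tilde\varphi$ is smooth and even, and $\tilde\varphi(1)$ is a positive constant times $\varphi(0)$. Watson's lemma at $y=1$ gives (12). Multiplying $g$ by $x_i$ applies the operator $\zeta_i/\langle\zeta\rangle+\lambda^{-1}\partial_{\zeta_i}$ to the left side of (12). Cauchy's estimates then give the claim for every $p$.

**Step 2: A divisibility lemma.**

**Lemma 2.** *Suppose that $R$ is not a multiple of $I$. Let $v$ be bounded and supported in $\bar B$, with*

$$\mathcal Lv=g=\big(b(x)s^k+s^{k+1}\varphi(s)\big)1_B,$$

*where $b$ is a quadratic form and $\varphi$ is smooth. Then $b$ is a multiple of $r$.*

*Proof:* On $\Gamma$, define the holomorphic functions

$$g_\lambda(\zeta)=\lambda^\nu e^{-\lambda\langle\zeta\rangle}\hat g(\lambda\zeta),\qquad v_\lambda(\zeta)=\lambda^{\nu+2}e^{-\lambda\langle\zeta\rangle}\hat v(\lambda\zeta).$$

By (12), $g_\lambda\to c_k\langle\zeta\rangle^{-\nu-2}b(\zeta)$. We show that $v_\lambda$ is locally bounded, uniformly for large $\lambda$.

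First let $\zeta^0\in\Gamma$ with $r(\zeta^0)\ne0$, and choose $|\theta|=1$ with $\theta r(\zeta^0)>0$. For $\zeta$ near $\zeta^0$ and $t$ on a short segment $[0,\theta\delta]$, there are constants $c,K>0$ such that

$$|E_t|\le Ke^{-c\lambda^2|t|},\qquad \big|e^{-\lambda\langle\zeta\rangle}\hat g(\lambda\zeta_t)\big|\le K\lambda^{-\nu}e^{K\lambda|t|}.$$

Integrate (11) along the segment. The far endpoint contributes $O(e^{-c\delta\lambda^2+O(\lambda)})$ to $v_\lambda(\zeta)$. The integral contributes at most

$$K^2\lambda^2\int_0^\delta e^{-(c\lambda^2-K\lambda)t}dt=O(1).$$

Next let $r(\zeta^0)=0$. Choose $\eta$ with $r(\eta)\ne0$. A small disc $\{\zeta^0+z\eta:|z|\le\delta\}$ lies in $\Gamma$, and $r$ has no zeros on its boundary circle. The same holds for nearby translates of the disc. The maximum principle therefore bounds $v_\lambda$ near $\zeta^0$.

By Montel's theorem, a subsequence of $v_\lambda$ converges locally uniformly, with its derivatives, to a holomorphic $v_\infty$. Equation (10) reads $g_\lambda=\frac12rv_\lambda+O(1/\lambda)$, so

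$$c_k\langle\zeta\rangle^{-\nu-2}b=\tfrac12rv_\infty.$$

Thus $b/r$ is holomorphic on $\Gamma$, and by homogeneity on all of $\{\sigma\ne0\}$. In lowest terms, every irreducible factor of its denominator must then divide $\sigma$. Since $r$ and $\sigma$ are coprime, $b/r$ is constant. ∎

**Step 3: If $R$ is not a multiple of $I$, then (L) holds.** For smooth $\Phi$ with $\Phi(0)=\Phi'(0)=0$,

$$\mathcal L\big(\Phi(s)1_B\big)=\big(\tfrac12r\,\Phi''(s)-(m+a)\Phi'(s)\big)1_B. \tag{14}$$

We apply Lemma 2 three times, using $1=\sigma+2s$ to turn constants into quadratic forms.

First, $q-J=(q-J\sigma)-2Js$. Applied to (9), the lemma gives $q=J\sigma+cr$ for a real constant $c$. Hence $\mathcal Lu=(cr-2Js)1_B$.

Second, (14) gives

$$\mathcal L(u-cs^21_B)=2s(ca+cm-J)1_B.$$

So $ca+(cm-J)\sigma$ is a multiple of $r$. Since $J>0$, this forces $c\ne0$. Therefore $a=\alpha\sigma+\beta r$, with $\alpha=J/c-m$ and some real $\beta$.

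Third, let $\Phi$ be the entire solution of $\frac12\Phi''-\beta\Phi'=c$ with $\Phi(0)=\Phi'(0)=0$. By (14),

$$\mathcal L\big(u-\Phi(s)1_B\big)=\Theta(s)1_B,\qquad \Theta(s)=(J/c-2\alpha s)\Phi'(s)-2Js.$$

If $\Theta$ had a first nonzero Taylor coefficient at zero, the lemma would make $\sigma$ a multiple of $r$. Hence $\Theta$ vanishes on all of $\mathbb C$.

If $\alpha\ne0$, evaluation at $s=J/(2\alpha c)$ gives a contradiction. So $\alpha=0$ and $\Phi'=2cs$, and the equation for $\Phi$ gives $\beta=0$. We conclude that $A$ is skew-symmetric, $c=J/m>0$ and $Q=cR+cmI$. This is (L) with $P=\sqrt c\,I$.

**Step 4: If $R$ is a multiple of $I$, then so is $A+A^\intercal$.** Dividing (9) by a constant, we may assume that $R=I$. Put $g=(q-J)1_B$, and write $\Psi_k(\sigma(\xi))$ for the transform of $s^k1_B$. Since $\frac12\operatorname{Tr}(Q\nabla^2)(s^21_B)=(q-s\operatorname{Tr}Q)1_B$, we have

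$$\hat g(\xi)=\tfrac12q(\xi)\Psi_2+\operatorname{Tr}(Q)\Psi_1-J\Psi_0. \tag{15}$$

Suppose that $a$ is not a multiple of $\sigma$. By coprimality and scaling, there is $\zeta$ with $\sigma(\zeta)=0$ and $a(\zeta)=\frac12$. Unless $q$ is a multiple of $\sigma$, we can also require $q(\zeta)\ne0$.

The function $z=\sigma(\zeta_t)=t+O(t^2)$ has a local holomorphic inverse $t(z)$, and

$$E_{t(z)}=e^{t(z)\operatorname{Tr}A-\lambda^2\chi(z)},\qquad \chi(z)=\tfrac14z^2+\kappa z^3+O(z^4)$$

for some $\kappa\in\mathbb C$. Choose a small $\delta$ with $\operatorname{Re}\chi(z)\ge z^2/8$ on the real interval $[-\delta,\delta]$. Integrate (11), with $v=u$, along the image of this interval. Both endpoint terms tend to zero, so

$$I_\lambda:=\int_{-\delta}^{\delta}E_{t(z)}\,\hat g(\lambda\zeta_{t(z)})\,t'(z)\,dz\to0. \tag{16}$$

We now evaluate $I_\lambda$ directly. By (13) and (15), $\hat g(\lambda\zeta_{t(z)})=O(\lambda^2e^{\lambda\sqrt{z_+}})$. Put $\Lambda=\lambda^{2/3}$ and $z=y/\Lambda$, so that $\sigma(\lambda\zeta_{t(z)})=\Lambda^2y$. The ranges $y\le0$ and $y\ge4$ contribute $O(\lambda^2)$, because $\sqrt{y_+}\le y^2/8$ there.

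On $[0,4]$, the integrand is $O(\lambda^2e^{\Lambda(\sqrt y-y^2/4)})$. Uniformly near $y=1$, (12) shows that it equals

$$\Lambda^{e_1}\big(c\,y^{e_2}e^{-\kappa y^3}+o(1)\big)\,e^{\Lambda(\sqrt y-y^2/4)}$$

with real exponents $e_1,e_2$ and $c\ne0$. To see that $c\neq0$, consider the two possibilities. If $q(\zeta)\ne0$, the first term of (15) exceeds the others by a factor of order at least $\lambda^2/\Lambda^2=\Lambda$. If $q=\gamma\sigma$, then $\hat g=(\gamma-J)\Psi_0-2\gamma\Psi_1$, and the first nonzero term dominates.

The function $\sqrt y-y^2/4$ has a unique, nondegenerate maximum $3/4$ at $y=1$. By Laplace's method, $|I_\lambda|$ is asymptotic to a positive constant times a power of $\Lambda$ times $e^{3\Lambda/4}$. This contradicts (16).

**Step 5: If $R$ is a multiple of $I$, then so is $Q$.** We now have $R=I$ and $A=\alpha I+S$ with $S$ skew-symmetric. The operator $(Sx)^\intercal\nabla$ is skew-adjoint on the complex harmonic quadratic forms in $L^2(\partial B)$. They therefore have a basis of eigenfunctions. Let $h$ be one, with eigenvalue $i\omega$.

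Put $\varpi(y)=y^{n/2+1}e^{\alpha y}$, and let $\psi$ be the entire power series solution of

$$2(y\varpi\psi')'=(i\omega-2\alpha)\varpi\psi,\qquad\psi(0)=1. \tag{17}$$

Direct differentiation shows that $h\,e^{\alpha\sigma}\psi(\sigma)$ is annihilated by the adjoint $\mathcal L^*=\frac12\Delta-(Ax)^\intercal\nabla-n\alpha$. Testing (9) against this function, and using $\int_{\partial B}h=0$, gives

$$\int_{\partial B}qh\ \cdot\int_0^1\varpi\psi\,dy=0.$$

Suppose that the second factor vanishes. Integrating (17) gives $\psi'(1)=0$. Multiplying (17) by $\bar\psi$, integrating by parts and taking imaginary parts then gives $\omega=0$. But for $\omega=0$ the solution is

$$\psi(y)=\big(\tfrac n2+1\big)\int_0^1e^{-\alpha yt}(1-t)^{n/2}dt>0,$$

a contradiction. Hence $q$ is orthogonal to all harmonic quadratic forms, and is a multiple of $\sigma$. This is (I). ∎

### Proof of Theorem 4

With $P=I$, equation (4) reads $q=r+m\sigma$, so $\mathcal L_0(s^2)=q-J_0$ with $J_0=m$.

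*The recursion.* We use the classical argument for polynomial Dirichlet problems on ellipsoids (see [15]). The map $\Pi p=\mathcal L_0(sp)$ preserves the even polynomials of degree at most $2j+2$. It is injective by the maximum principle on $B$, and hence bijective. The unknowns enter (5) through $2\Pi p_j+J_j$. Since $\Pi1=-m$, exactly one value of $J_j$ gives $p_j(0)=0$.

*Cost formulas.* Measure the state in units of $\sqrt\varepsilon$ and time in units of $\varepsilon$. This replaces $A$ by $\varepsilon A$ and $\rho$ by $1/4$, and preserves cost ratios. We keep the symbols $\mathcal L,\mathcal J,J,D_k$ for the scaled problem.

Fix $N$, and put $p=\sum_{j\le N}\varepsilon^jp_j$ and $\tilde J=\sum_{j\le N}\varepsilon^jJ_j$. Then $p(0)^2=1/4$, and (5) gives $\mathcal L(p^2)=q-\tilde J+O(\varepsilon^{N+1})$ on $2B$. Dynkin's formula and (2) yield, uniformly over trigger regions $D\subset2B$,

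$$\mathcal J(D)=\tilde J+\frac{\mathbb E_0\,p(x_{\tau_D})^2}{\mathbb E_0\tau_D}+O(\varepsilon^{N+1}). \tag{18}$$

For small $\varepsilon$, the set $\tilde D=D_{N+1}$ is a small smooth perturbation of $B$. Since $R\succ0$, we have $q-\tilde J\ge c>0$ outside it. Apply the Itô–Krylov formula to $\tilde u=p^21_{\tilde D}$. For every $D$ with finite mean exit time, this gives

$$\mathcal J(D)\ge\tilde J-O(\varepsilon^{N+1})+\frac{\mathbb E_0\big[\tilde u(x_{\tau_D})+c\int_0^{\tau_D}1_{\tilde D^c}\,dt\big]}{\mathbb E_0\tau_D}. \tag{19}$$

Taking $D=\tilde D$ in (18) and $D=\Omega$ in (19) shows that $J=\tilde J+O(\varepsilon^{N+1})$.

*Part (i).* Take $N=2k$. On $\partial D_k$ we have $p=O(\varepsilon^k)$, and $\mathbb E_0\tau_{D_k}\to1/(2m)$. The claim follows from (18).

*Part (ii).* Take $N=4$. By (i), it suffices to consider ellipsoids $D=\{x^\intercal M_\varepsilon x<1\}$ with $\mathcal J(D)\to m$. We first show that $M_\varepsilon\to I$.

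Applying the Itô–Krylov formula to $\frac14(2-\sigma)_+^2$ gives

$$\mathbb E_0\int_0^{\tau_D}q\,dt\ge(2m-O(\varepsilon))\,\mathbb E_0\tau_D-1.$$

So $\mathbb E_0\tau_D$ is bounded, and the numerator in (19) tends to zero. Since $R\succ0$, the process follows any fixed thin tube around a linearly parametrized segment with probability bounded below as $\varepsilon\to0$.

Suppose that, along a subsequence, $M_\varepsilon$ has an eigenvalue at least $1+\delta$. By following the eigenvector, the process leaves $D$ at a point where $\tilde u$ is bounded below, a contradiction. Hence $\limsup\|M_\varepsilon\|\le1$. If there is an eigenvalue at most $1-\delta$, a tube of fixed width along its eigenvector lies in $D$ and extends a fixed distance beyond $\tilde D$. The expected time outside $\tilde D$ is then bounded below, again a contradiction.

We can thus write $x^\intercal M_\varepsilon x=\sigma+2b_\varepsilon$, with quadratic forms $b_\varepsilon\to0$. On $\partial D$ we have $s=b_\varepsilon$, so $p=b_\varepsilon+\varepsilon p_1+O(\varepsilon^2)$. The exit distribution converges weakly to $\mu$, and $\mathbb E_0\tau_D\to1/(2m)$.

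Since $\mu$ has full support on $\partial B$, the $L^2(\mu)$ norm is a norm on quadratic forms. Let $b_*$ be the projection of $p_1$ onto them. Convergence of the moments of the exit distribution gives

$$\mathbb E_0\,p(x_{\tau_D})^2=\varepsilon^2d^2+\|b_\varepsilon+\varepsilon b_*\|^2+o\big(\varepsilon^2+\|b_\varepsilon+\varepsilon b_*\|^2\big).$$

This is at least $\varepsilon^2d^2-o(\varepsilon^2)$, and $b_\varepsilon=-\varepsilon b_*$ attains $\varepsilon^2d^2+o(\varepsilon^2)$. By (18) and $J\to m$, the smallest relative loss is $2\varepsilon^2d^2+o(\varepsilon^2)=8d^2\rho+o(\rho)$.

*Part (iii).* If $d=0$, then $p_1-b_*$ vanishes on $\partial B$. The choice $b_\varepsilon=-\varepsilon b_*$ gives $p=O(\varepsilon^2)$ on $\partial D$, so the relative loss is $O(\rho^2)$.

Finally, $d=0$ exactly when the quartic part $\pi_4$ of $p_1$ equals $\sigma b$ for a quadratic form $b$. The highest-degree part of (5) for $j=1$ is $\mathcal L_0(\sigma\pi_4)=\sigma a$. This determines $\pi_4$, because $\Pi$ is invertible and block triangular with respect to degree. Hence $d=0$ exactly when

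$$4rb+\sigma\big(4mb+4x^\intercal R\nabla b+\sigma\mathcal L_0b\big)=\sigma a$$

has a solution $b$.

If $R=r_0I$, the equation reads $(12r_0+4m)b+\sigma\mathcal L_0b=a$, which is always solvable. Otherwise, coprimality forces $b=c\sigma$, and the equation becomes $a=6c(q+r)$. Since $RQ=R^2+mR$, the first case occurs exactly when $RQ$ is a multiple of $I$. In general coordinates, the second condition says that $A^\intercal P+PA$ is a multiple of $Q+PRP$. ∎
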